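# Stable and Exchange-Efficient Many-to-Many Matchings with Ties, Two-Sided Matroid Constraints, and Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study many-to-many matching markets with ties on both sides and no master list. A strongly stable matching need not exist in such a market, so one asks for a Pareto stable matching, that is, one that is weakly stable and Pareto efficient. Earlier existence theorems allow only capacity constraints on one of the two sides. We show that, for ordinal preferences, this restriction is necessary for a general existence theorem. With partition matroids on both sides, deciding existence is NP-hard.

Our main theorem gives an efficiency guarantee that needs no such restriction. If every agent has an integer-valued gross substitutes valuation, then we can find in polynomial time a weakly stable matching that is *exchange-efficient*. This means that it has no Pareto improvement in which the changes on one of the two sides split into single swaps that are each weakly beneficial. For matroid constraints and preference lists with ties, the same matching has at least 2/3 of the size of a largest weakly stable matching.

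## KEYWORDS

Stable matching; Pareto efficiency; Matroid; Gross substitutes; Tie

## 1 INTRODUCTION

In the marriage model of Gale and Shapley [11] with strict preferences, a stable matching exists and is automatically Pareto efficient. With ties, existence and efficiency come apart. Among the concepts of Irving [12], weak stability retains existence but permits inefficient matchings. Strong stability retains efficiency but may be impossible to achieve.

Under matroid constraints, Kamiyama [14] showed how to decide whether a many-to-many strongly stable matching exists when the hospitals share a master list. He asked about general preference lists, and later solved that decision problem as well [17]. It remains to say which matching should be used when the answer is negative.

The standard proposal is a Pareto stable matching [23]. For the many-to-one setting, Erdil and Ergin [6] gave a polynomial-time algorithm. Kawase and Sato [18] recently allowed gross substitutes valuations for hospitals, and also obtained weak group strategy-proofness. For the many-to-many setting with capacities, algorithms are due to Chen [1] and Kamiyama [13]. Kamiyama [15] then allowed matroid constraints on one side. In all these results, the agents on one side have nothing more than a capacity. Weak stability alone is attainable with matroids or gross substitutes on both sides [7, 9].

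In this paper, we treat efficiency in these two-sided models. Our results are as follows.

- Suppose that all agents have integer-valued $M^\natural$-concave (gross substitutes) valuations, given by oracles. We find a weakly stable and exchange-efficient matching in polynomial time (Theorem 4.5).
- For matroid constraints and preference lists with ties, this matching has at least 2/3 of the size of every weakly stable matching (Theorem 5.2). Csáji, Király, and Yokoi [2] obtained this ratio without an efficiency requirement.
- The matching is Pareto stable if each resident has unit demand, or has a capacity and an ordinal preference list, or has a matroid and is indifferent among its edges. The hospitals may have arbitrary valuations of the above kind (Theorem 6.2). This extends the theorem of [15] and the Pareto stability part of [18].
- In the ordinal model, two classes of matroids, each containing the unit capacity constraints, guarantee a Pareto stable matching exactly when one of them consists of uniform matroids (Theorem 6.3). Deciding existence is NP-hard for partition matroids (Theorem 6.4). Thus exchange efficiency cannot be replaced by Pareto efficiency in the first result.

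The proof introduces artificial payments that are almost entirely lost in transit, whichever way they are sent. The loss makes every competitive equilibrium weakly stable. Using the same loss function on every edge makes it exchange-efficient. Strongly stable matchings turn out to be exactly the equilibria in which nothing is paid.

Several ingredients have precedents. Domaniç, Lam, and Plaxton [4] obtained Pareto stable marriages from the generalized assignment game of Demange and Gale [3]. The existence of equilibria with such frictions is studied in [8, 19]. Our algorithm raises prices at different rates, as Dütting, Henzinger, and Weber [5] do for unit demand. Comparing two independent sets through feasible swaps comes from work on popular matchings [16].

## 2 PRELIMINARIES

Let $G$ be a finite bipartite graph with sides $R$ (*residents*) and $H$ (*hospitals*) and edge set $E$. Put $m:=|E|$. Vertices are also called *agents*. For $X\subseteq E$, let $X(v)$ be the set of edges of $X$ at $v$. We allow parallel edges, so hospitals with a joint constraint, as in [14], can be treated as one agent. Our negative results use simple graphs.

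We write $X+x$ and $X-x$ for adding and removing an element. We use a null symbol $\bot$ with $X+\bot=X-\bot=X$. Define
$$\delta(X,X'):=\begin{cases}(X\setminus X')\cup\{\bot\}&\text{if }|X|<|X'|,\\ X\setminus X'&\text{otherwise.}\end{cases}$$
A set function $u$ with values in $\mathbb R\cup\{-\infty\}$ is *$M^\natural$-concave* if it has the following property.

- **(EX)** If $u(X),u(X')$ are finite and $x\in\delta(X,X')$, then some $y\in\delta(X',X)$ satisfies
$$u(X)+u(X')\le u(X-x+y)+u(X'+x-y).$$

This is equivalent to the gross substitutes condition [10, 21].

Each agent $v$ has an $M^\natural$-concave *valuation* $u_v\colon 2^{E(v)}\to\mathbb Z\cup\{-\infty\}$ with $u_v(\emptyset)=0$, given by a value oracle. We abbreviate $u_v(X(v))$ to $u_v(X)$, and put
$$f:=\sum_{r\in R}u_r,\qquad g:=\sum_{h\in H}u_h.$$
We are also given an integer $B\ge1$ such that any two finite values of $f$, and any two finite values of $g$, differ by at most $B$. Polynomial time means polynomial in the size of $G$ and $\log B$.

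A *matching* is a set $M\subseteq E$ with $f(M)$ and $g(M)$ finite. It is *individually rational* if $u_v(M-x)\le u_v(M)$ for all $v$ and $x\in M(v)$. For $e\in E(v)\setminus M$, put
$$\gamma_v(e):=\max\{u_v(M-x+e)-u_v(M): x\in M(v)\cup\{\bot\}\}.$$
We say that $v$ *weakly prefers* $e$ if $\gamma_v(e)\ge0$, and *strongly prefers* $e$ if $\gamma_v(e)>0$.

An individually rational matching is *weakly stable* if no edge outside it is strongly preferred by both ends. It is *strongly stable* if no such edge is weakly preferred by both ends and strongly preferred by at least one.

Let $M,N$ be matchings. We call $N$ a *swap improvement* of $M$ for $v$ if there are pairs $(x_1,y_1),\dots,(x_k,y_k)$, with $k\ge 0$, satisfying the following conditions.

- **(S1)** Apart from occurrences of $\bot$, the $x_i$ list $M(v)\setminus N$ and the $y_i$ list $N(v)\setminus M$, without repetition.
- **(S2)** $u_v(M-x_i+y_i)\ge u_v(M)$ for every $i$.

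A matching $M$ is *exchange-efficient* if no matching $N$ satisfies both of the following conditions.

- **(E1)** $f(N)\ge f(M)$ and $g(N)\ge g(M)$, and at least one inequality is strict.
- **(E2)** $N$ is a swap improvement of $M$ for every resident, or it is one for every hospital.

Every Pareto improvement satisfies (E1). Condition (E2) restricts only one side, and the agents on the other side may change their edges in any way.

### 2.1 Notation

Put $\varepsilon:=1/(B+1)$, and define
$$\varphi(z):=\max\{z,\varepsilon z\},\qquad \psi(z):=\min\{z,\varepsilon z\}.$$
Both functions are strictly increasing and vanish at $0$. For a *price vector* $t\in\mathbb R^E$, put $t_\bot:=0$ and
$$f_t(X):=f(X)-\sum_{e\in X}\varphi(t_e),\qquad g_t(X):=g(X)+\sum_{e\in X}\psi(t_e).$$
Thus the resident pays when $t_e>0$, the hospital pays when $t_e<0$, and the recipient obtains an $\varepsilon$ fraction of the payment. We say that $t$ *supports* $M$ if $M$ maximizes both $f_t$ and $g_t$ over $2^E$. Prices are only a device, and the output involves no payments.

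### 2.2 Example

An *ordinal agent* $v$ has a loopless matroid on $E(v)$ and a complete and transitive relation $\succsim_v$ on $E(v)$. We give it the weights
$$w_v(e):=m+|\{x\in E(v):e\succsim_v x\}|\in\{m+1,\dots,2m\}.$$
Its valuation is the total weight on independent sets, and $-\infty$ on dependent sets. This function is $M^\natural$-concave [21]. A capacity constraint is the case of a uniform matroid. An *ordinal instance* has only ordinal agents, and there we can take $B=2m^2$.

For an ordinal agent, weak and strong preference have their usual meanings, as in [14]. Writing $\mathrm{cl}_v$ for closure in its matroid, we obtain from fundamental circuits that, for $e\in E(v)\setminus M$,
$$v\text{ does not strongly prefer }e\iff e\in\mathrm{cl}_v(\{x\in M(v):x\succsim_v e\}).\tag{1}$$

One cannot simply improve a weakly stable matching until it is efficient. Consider the edges $x=(r,h)$, $y=(r,h')$, $y'=(r',h)$, and $z=(r',h')$. Let $r'$ and $h'$ have capacity one and be indifferent. Let $r$ and $h$ have capacity two, rank $x$ second, and rank last an additional edge to a private partner. Then $x$, $z$, and the two additional edges form a weakly stable matching. Replacing $x,z$ by $y,y'$ is a swap improvement for everyone, but $x$ blocks the result.

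## 3 $M^\natural$-CONCAVE FUNCTIONS

We use the following standard facts [21]. Sums over disjoint ground sets and the addition of linear functions preserve $M^\natural$-concavity. Hence $f_t$ and $g_t$ are $M^\natural$-concave, and the greedy algorithm maximizes each in polynomial time. Moreover, (EX) with $X'=\emptyset$ shows that subsets of a set of finite value have finite value.

The next two lemmas are also known [21]. We include their short proofs. In both, $u$ is an $M^\natural$-concave function on $2^E$.

**Lemma 3.1.** *A set $X$ of finite value maximizes $u$ if and only if $u(X-x+y)\le u(X)$ for all $x\in X\cup\{\bot\}$ and $y\in(E\setminus X)\cup\{\bot\}$.*

*Proof.* Necessity is clear. For sufficiency, take a maximizer $X'$ with the smallest symmetric difference from $X$. If $X'\ne X$, apply (EX) to any $x\in\delta(X,X')$. Since $u(X-x+y)\le u(X)$, the set $X'+x-y$ is a maximizer closer to $X$, a contradiction. ◻

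**Lemma 3.2.** *Let $X$ maximize $u$. Let $x_1,\dots,x_k\in X\cup\{\bot\}$ and $y_1,\dots,y_k\in(E\setminus X)\cup\{\bot\}$ be $2k$ distinct symbols. Join $x_i$ to $y_j$ when $X-x_i+y_j$ maximizes $u$. If this bipartite graph has a unique perfect matching, then $X-x_1-\dots-x_k+y_1+\dots+y_k$ maximizes $u$.*

*Proof.* We use induction on $k$, the cases $k\le1$ being clear. Some $y_j$ has degree one, since otherwise there would be an alternating cycle. Renumber so that $x_1$ is the only neighbor of $y_1$.

By induction, $X':=X-x_2-\dots-x_k+y_2+\dots+y_k$ is a maximizer. So is $X'':=X-x_1+y_1$. We have $x_1\in\delta(X',X'')$ and $\delta(X'',X')=\{y_1,x_2,\dots,x_k\}$. By (EX), there is a $z$ in the latter set for which both $X'-x_1+z$ and $X+y_1-z$ are maximizers. The choice of $y_1$ forces $z=y_1$. ◻

## 4 EXCHANGE-EFFICIENT STABLE MATCHINGS

In this section, we give an algorithm that finds a supported matching. We then show that every supported matching has the required properties.

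A *state* is a triple $(t,Y,Z)$ such that $Y$ maximizes $f_t$, $Z$ maximizes $g_t$, and $Z\subseteq Y$. For $x\in Y\cup\{\bot\}$ and $y\in(E\setminus Y)\cup\{\bot\}$, define the *slack*
$$\sigma_f(x,y):=f(Y)-f(Y-x+y)+\varphi(t_y)-\varphi(t_x).$$
For $x\in(E\setminus Z)\cup\{\bot\}$ and $y\in Z\cup\{\bot\}$, define the slack
$$\sigma_g(x,y):=g(Z)-g(Z+x-y)+\psi(t_y)-\psi(t_x).$$
Slacks may be $+\infty$. By Lemma 3.1, $Y$ and $Z$ are maximizers exactly when all slacks are nonnegative.

We define a directed graph $D$ on $E\cup\{\bot\}$. For $x\neq\bot$, it has an *$f$-arc* $(x,y)$ when $\sigma_f(x,y)=0$, and a *$g$-arc* $(x,y)$ when $\sigma_g(x,y)=0$. No arc leaves $\bot$, and no arc enters $Y\setminus Z$.

To *exchange along* a path or cycle means to make the following changes simultaneously. For each of its $f$-arcs $(x,y)$, remove $x$ from $Y$ and add $y$ to $Y$. For each of its $g$-arcs $(x,y)$, add $x$ to $Z$ and remove $y$ from $Z$.

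Put $c_e:=1$ if $t_e<0$, and $c_e:=0$ otherwise. An $f$-arc $(x,y)$ has length $c_x-c_y$, and a $g$-arc $(x,y)$ has length $c_y-c_x$.

**Algorithm 1:**

1. Set $t_e:=-B$ for all $e\in E$, set $Z:=\emptyset$, and find a maximizer $Y$ of $f_t$.
2. If $Y=Z$, output $Y$ and $t$, and halt.
3. Let $s$ be the first element of $Y\setminus Z$ in a fixed order of $E$. Let $W$ be the set of vertices reachable from $s$ in $D$.
4. *(Path step.)* If $\bot\in W$, exchange along a path from $s$ to $\bot$ with the fewest arcs. Go to Line 2.
5. *(Cycle step.)* Otherwise, if $W$ contains a cycle of negative length, exchange along such a cycle with the fewest arcs. Go to Line 2.
6. *(Price step.)* Otherwise, let $d_e$ be the minimum length of a path from $s$ to $e\in W$. Put $\rho_e:=\varepsilon^{d_e}$ on $W$ and $\rho_e:=0$ elsewhere. Take the largest $\theta\ge0$ such that replacing $t$ by $t+\theta\rho$ makes no negative price positive and no slack negative. Make this replacement, and go to Line 2.

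**Lemma 4.1.** *Algorithm 1 maintains a state. A path step removes exactly $s$ from $Y\setminus Z$. A cycle step preserves $Y\setminus Z$ and increases $c(Y):=\sum_{e\in Y}c_e$. A price step has $0<\theta\le2B$.*

*Proof.* Initially, $g_t(X)\le B-B|X|\le0$ for nonempty $X$. Thus Line 1 produces a state.

*Path step.* An internal vertex of the path either lies in $Z$ and leaves both sets, or lies outside $Y$ and enters both. The vertex $s$ either leaves $Y$ or enters $Z$. Hence $Z\subseteq Y$ is preserved, and $Y\setminus Z$ loses exactly $s$.

The path has no shortcut. Therefore its $f$-arcs form the unique perfect matching of $f$-arcs between their tails and their heads. The same holds for its $g$-arcs. By Lemma 3.2, the new sets are maximizers.

*Cycle step.* Every cycle $C$ alternates between $Z$ and $E\setminus Y$, so the exchange preserves $Z\subseteq Y$ and $Y\setminus Z$. Its length is
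$$\ell(C)=2c(C\cap Z)-2c(C\setminus Y),\tag{2}$$
which depends only on its vertex set. In particular, exchanging along a negative cycle increases $c(Y)$.

Let $C$ be the chosen cycle. We verify the hypothesis of Lemma 3.2 by the usual argument from weighted matroid intersection [22]. Suppose that the $f$-arcs of $C$, or its $g$-arcs, can be replaced by another perfect matching of the same kind. Let $C'$ be the resulting arc set. An arc of $C'\setminus C$ and part of $C$ form a cycle $C_1$ with fewer vertices than $C$. The remaining arcs of the multiset union of $C$ and $C'$ decompose into cycles.

Together with $C_1$, these cycles cover each vertex of $C$ twice. By (2), their total length is $2\ell(C)$. At most one of them visits all vertices of $C$, and such a cycle has length $\ell(C)$. Hence one of the others is negative, contrary to the choice of $C$. So Lemma 3.2 applies.

*Price step.* As long as no negative price becomes positive, every finite slack is affine in $\theta$. The slopes of $\sigma_f(x,y)$ and $\sigma_g(x,y)$ are, respectively,
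$$\varepsilon^{c_y}\rho_y-\varepsilon^{c_x}\rho_x\qquad\text{and}\qquad \varepsilon^{1-c_y}\rho_y-\varepsilon^{1-c_x}\rho_x.$$
If $x\notin W$, the slope is nonnegative. If $x,y\in W$, it has the same sign as
$$d_x+\ell(x,y)-d_y,\tag{3}$$
where $\ell(x,y)$ is the length that an arc of the corresponding kind would have.

A zero slack with $x\in W$ is an arc. Then $y\in W$, and (3) is nonnegative. Thus no zero slack decreases, and $\theta>0$. Finally, $\sigma_f(s,\bot)\ge0$ forces $t_s\le B$. Since $\rho_s=1$ and all prices are at least $-B$, we have $\theta\le2B$. ◻

**Lemma 4.2.** *Algorithm 1 halts after $O(m^4)$ steps and runs in polynomial time.*

*Proof.* Divide the run into periods in which $s$ and $c$ are constant. There are at most $m$ path steps, and prices never decrease. Hence there are $O(m)$ periods. Each has at most $m$ cycle steps, since each such step increases $c(Y)$.

Consider two consecutive price steps in one period. In the first, all arcs on shortest paths from $s$ remain arcs, because (3) vanishes on them. Since $c$ does not change, the step ends when a slack of negative slope reaches zero. This creates an arc $(x,y)$ with $x\in W$ such that $y\notin W$ or $d_x+\ell(x,y)<d_y$.

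Thus, in the second step, no vertex has left $W$ and no distance has increased. Moreover, $W$ has grown or some distance has decreased. Distances are integers in $[-m,m]$, so a period has $O(m^2)$ price steps in a row. This gives $O(m^4)$ steps in total.

Each step needs polynomially many oracle calls and arithmetic operations. In particular, a negative closed walk with the fewest arcs is a cycle and can be found by dynamic programming. The number $\theta$ is a minimum of $O(m^2)$ ratios.

It remains to bound the sizes of the numbers. Put $q:=B+1$. A price step increases each price by at most $2Bq^m$. Suppose that the prices have a common denominator $\Delta$. Then $\theta$ is a multiple of $1/(q\Delta)$ divided by a positive number of the form $\varepsilon^i$ or $\varepsilon^i-\varepsilon^j$, where $|i|,|j|\le m+1$. This divisor equals $k/q^{m+1}$ for a positive integer $k\le q^{2m+2}$. Hence $qk\Delta$ is a common denominator of the new prices. Its length grows by $O(m\log q)$ bits per step. ◻

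We now turn to the properties of supported matchings.

**Lemma 4.3.** *Every supported matching is weakly stable.*

*Proof.* Let $t$ support $M$, and let $x=(r,h)\in M$. Comparing $M$ with $M-x$ gives
$$\varphi(t_x)\le u_r(M)-u_r(M-x)\le B,\qquad -\psi(t_x)\le u_h(M)-u_h(M-x)\le B.\tag{4}$$
Hence $|t_x|\le B$, and so
$$\varphi(t_x)\ge-\varepsilon B>-1,\qquad \psi(t_x)\le\varepsilon B<1.\tag{5}$$
The bounds (5) also hold for $x=\bot$. Since valuations are integral, (4) and (5) imply individual rationality.

Let $e=(r,h)\notin M$. If $r$ strongly prefers $e$ by giving up $x$, then $\varphi(t_e)\ge1+\varphi(t_x)>0$, so $t_e>0$. If $h$ strongly prefers $e$ by giving up $x'$, then $\psi(t_e)\le\psi(t_{x'})-1<0$, so $t_e<0$. These cannot both occur. ◻

**Lemma 4.4.** *Every supported matching is exchange-efficient.*

*Proof.* Let $t$ support $M$, and suppose that $N$ satisfies (E1) and (E2). Since $\varphi(-z)=-\psi(z)$, replacing $t$ by $-t$ interchanges the roles of the two sides. We may therefore assume that $N$ is a swap improvement for every resident. Collect the pairs $(x_i,y_i)$ of all residents. Since $M$ maximizes $f_t$,
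$$\varphi(t_{y_i})-\varphi(t_{x_i})\ge f(M-x_i+y_i)-f(M)\ge0.$$
Thus $t_{y_i}\ge t_{x_i}$ for every $i$. Since $M$ maximizes $g_t$,
$$0\le g(N)-g(M)\le\sum_i\bigl(\psi(t_{x_i})-\psi(t_{y_i})\bigr)\le0.$$
It follows that $g(N)=g(M)$, and that $t_{y_i}=t_{x_i}$ for every $i$. Using the maximality of $f_t(M)$ again, we obtain
$$f(N)-f(M)\le\sum_i\bigl(\varphi(t_{y_i})-\varphi(t_{x_i})\bigr)=0.$$
This contradicts (E1). ◻

**Theorem 4.5.** *For integer-valued $M^\natural$-concave valuations on both sides, Algorithm 1 finds a weakly stable and exchange-efficient matching in polynomial time.*

*Proof.* By Lemmas 4.1 and 4.2, the algorithm outputs a supported matching in polynomial time. Apply Lemmas 4.3 and 4.4. ◻

The next proposition shows that being supported is a relaxation of strong stability.

**Proposition 4.6.** *A matching $M$ is strongly stable if and only if it is supported by a price vector that vanishes on $M$.*

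*Proof.* Apply Lemma 3.1 to each agent. A vector $t$ vanishing on $M$ supports $M$ exactly when $M$ is individually rational and every $e=(r,h)\notin M$ satisfies
$$\varphi(t_e)\ge\gamma_r(e),\qquad\psi(t_e)\le-\gamma_h(e).$$
If $\gamma_r(e),\gamma_h(e)\ge0$ and one of them is positive, these inequalities have no solution. Otherwise they have one. Take $t_e=0$ if both numbers are zero. In the remaining cases, take $t_e=-B$ if $\gamma_r(e)\le-1$, and otherwise take $t_e=B$, since then $\gamma_h(e)\le-1$. ◻

All our guarantees are proved for arbitrary supported matchings. In an ordinal instance, we may therefore run the algorithm of [17] first. We then obtain a strongly stable matching whenever one exists, without losing any guarantee.

## 5 LARGE STABLE MATCHINGS

In this section, we consider ordinal instances with the weights of Section 2.2. Let $\mathbf P$ and $\mathbf Q$ be the direct sums of the residents' and the hospitals' matroids, respectively. For $e=(r,h)$, write $a(e):=w_r(e)$ and $b(e):=w_h(e)$.

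**Lemma 5.1.** *In an ordinal instance, if $M$ is supported and $N$ is weakly stable, then $2|N|\le3|M|$.*

*Proof.* Let $t$ support $M$. For $X\subseteq E$, let $X^+$, $X^0$, and $X^-$ consist of the edges of $X$ with $t_e>m$, $|t_e|\le m$, and $t_e<-m$, respectively. Put
$$a'(e):=a(e)-\varphi(t_e),\qquad b'(e):=b(e)+\psi(t_e).$$
Then $M$ is a maximum-weight independent set of $\mathbf P$ for $a'$, and of $\mathbf Q$ for $b'$. In either matroid, an edge of positive weight is therefore spanned by the edges of $M$ of at least that weight.

Every edge of $N\setminus N^+$ has positive $a'$-weight, and every edge of $N\setminus N^-$ has positive $b'$-weight. Since $N$ is independent in both matroids,
$$|N|-|N^+|\le|M|,\qquad |N|-|N^-|\le|M|.\tag{6}$$

Let $S_{\mathbf Q}$ be the set of $x\in M^0$ that are not spanned in $\mathbf Q$ by $\{e\in N:b(e)\ge b(x)\}$. Define $S_{\mathbf P}$ in the same way using $\mathbf P$ and $a$. By (1) and the weak stability of $N$, these two sets are disjoint.

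We claim that
$$T:=M^+\cup S_{\mathbf Q}\cup(N\setminus N^+)$$
spans $N$ in $\mathbf Q$. Otherwise, choose an unspanned $e\in N$ with $b(e)$ largest. Then $e\in N^+$, so $b'(e)>b(e)+\varepsilon m$. The edge $e$ is spanned by the edges $x\in M$ with $b'(x)\ge b'(e)$. No such $x$ lies in $M^-$, where $b'(x)<m$. If $x\in M^+\cup S_{\mathbf Q}$, then $x\in T$.

In the remaining case $x\in M^0\setminus S_{\mathbf Q}$. Here $b'(x)\le b(x)+\varepsilon m$, which gives $b(x)>b(e)$. Hence $x$ is spanned by edges of $N$ whose $b$-weights exceed $b(e)$. These are spanned by $T$, by the choice of $e$. Thus $T$ spans $e$, a contradiction.

The claim gives $|N|\le|T|$, and hence $|N^+|\le|M^+|+|S_{\mathbf Q}|$. Symmetrically, $|N^-|\le|M^-|+|S_{\mathbf P}|$. Therefore $|N^+|+|N^-|\le|M|$. Adding this to the two inequalities in (6) proves the lemma. ◻

**Theorem 5.2.** *For every ordinal instance, we can find in polynomial time a weakly stable and exchange-efficient matching whose size is at least $2/3$ of the maximum size of a weakly stable matching.*

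*Proof.* Apply Theorem 4.5 and Lemma 5.1 to the output of Algorithm 1. ◻

## 6 PARETO STABLE MATCHINGS

In this section, we study when full Pareto efficiency can be guaranteed. For ordinal agents we use the customary comparison, which does not depend on numerical weights. Such an agent $v$ is *at least as well off* in $N$ as in $M$ if
$$|\{x\in N(v):x\succsim_v e\}|\ge|\{x\in M(v):x\succsim_v e\}|\qquad\text{for all }e\in E(v).\tag{7}$$
It is *better off* if, in addition, one of these inequalities is strict. These conditions imply $u_v(N)\ge u_v(M)$ and $u_v(N)>u_v(M)$, respectively. Every other agent compares matchings by its valuation.

A matching $N$ *dominates* $M$ if every agent is at least as well off and some agent is better off. In that case (E1) holds. A weakly stable matching that is not dominated is *Pareto stable*.

We call an agent *simple* if it is of one of the following kinds.

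- **(A1)** Its valuation is finite only on sets of size at most one.
- **(A2)** It is ordinal, and its matroid is uniform.
- **(A3)** It is ordinal, and it is indifferent among all its edges.

**Lemma 6.1.** *If a simple agent $v$ is at least as well off in $N$ as in $M$, then $N$ is a swap improvement of $M$ for $v$.*

*Proof.* In case (A1), at most one pair is needed.

In case (A2), deleting the common edges preserves (7). Pair the $i$th best edge of $M(v)\setminus N$ with the $i$th best edge of $N(v)\setminus M$, and pair the remaining edges of $N(v)\setminus M$ with $\bot$. Edges remain only if $|M(v)|<|N(v)|$. Hence every swap is feasible, and (7) gives (S2).

In case (A3), we have $|M(v)|\le|N(v)|$. Extend $M(v)$ by edges of $N(v)$ to an independent set $I$ of size $|N(v)|$, and pair the added edges with $\bot$. For independent sets $I,J$ of equal size, there is a bijection $\pi\colon I\setminus J\to J\setminus I$ such that every $I-x+\pi(x)$ is independent [22, Corollary 39.12a]. Taking $J=N(v)$ gives the other pairs. ◻

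**Theorem 6.2.** *Suppose that every resident is simple, and that the hospitals are ordinal or have arbitrary integer-valued $M^\natural$-concave valuations. Then Algorithm 1 finds a Pareto stable matching in polynomial time. In an ordinal instance, this matching also satisfies the size bound of Theorem 5.2.*

*Proof.* By Lemma 6.1, a dominating matching would satisfy (E2) as well as (E1). Apply Theorem 4.5 and Lemma 5.1. ◻

Our negative results use the following ordinal instance, which we call the *gadget*. It has residents $r_i$ and hospitals $h_i$, with indices modulo $3$. Its edges are
$$k_i=(r_i,h_i),\qquad p_i=(r_i,h_{i+1}),\qquad q_i=(r_i,h_{i+2}).$$
The preferences and the matroids are as follows.

| Agent | Preference list | Only circuit |
|---|---|---|
| $r_i$ | $p_i\succ k_i\succ q_i$ | $\{k_i,q_i\}$ |
| $h_i$ | $q_{i+1}\succ k_i\succ p_{i-1}$ | $\{k_i,p_{i-1}\}$ |

Let $K:=\{k_0,k_1,k_2\}$, and let $L$ be the set of the other six edges. By (1), every weakly stable matching contains $K$. Each edge of $L$ is last at one of its ends, where it forms a circuit with an edge of $K$. Thus $K$ is the unique weakly stable matching. However, $L$ is a matching that gives every agent its first choice, so $L$ dominates $K$.

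**Theorem 6.3.** *Let $\mathcal A$ and $\mathcal B$ be isomorphism-closed classes of loopless matroids, each containing all uniform matroids of rank one. Then the following statements are equivalent.*

1. *Every ordinal instance with residents' matroids in $\mathcal A$ and hospitals' matroids in $\mathcal B$ has a Pareto stable matching.*
2. *At least one of $\mathcal A$ and $\mathcal B$ contains only uniform matroids.*

*If these statements fail, there is a counterexample with a simple graph and strict preferences.*

*Proof.* Statement 2 implies Statement 1 by Theorem 6.2, after interchanging the sides if necessary.

Suppose that both classes contain a non-uniform matroid. Such a matroid has a circuit $C$ and an element $z$ outside the closure of $C$. Since it is loopless, $|C|\ge2$. Give each agent $v$ of the gadget a non-uniform matroid from the appropriate class. Identify its first edge with $z$, and its middle and last edges with two elements of $C$. Realize the remaining elements as follows.

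- Each further element of $C$ is an edge to a new agent of degree one. The agent $v$ ranks these edges above its three gadget edges.
- Each element outside $C+z$ is an edge to a new agent of capacity one. That agent strictly prefers a second edge, which leads to a new agent of degree one. The agent $v$ ranks these elements below its gadget edges.

Let $F$ be the set of edges incident to the agents of degree one. The set $C+z$ becomes independent when any element of $C$ is removed. Hence no edge of $K\cup F$ is spanned, at either end, by the edges ranked above it. By (1), every weakly stable matching contains $K\cup F$. No other edge can be added, so this is the only candidate. It is dominated by the matching $L\cup F$. ◻

**Theorem 6.4.** *Deciding whether an ordinal instance has a Pareto stable matching is NP-hard, even for simple graphs and partition matroids.*

*Proof.* For a one-to-one instance with ties and incomplete lists, it is NP-complete to decide whether some weakly stable matching covers all hospitals [20]. Given such an instance, attach a separate gadget to each hospital $h$, identifying $h$ with $h_0$. The hospital $h$ ranks its original edges, in their original order, above its gadget edges. It may hold at most one of $k_0,p_2$, and at most one edge among $q_1$ and its original edges.

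As before, a weakly stable matching contains every copy of $K$ and no edge of a copy of $L$. Thus the weakly stable matchings of the new instance are exactly those of the original instance, extended by all copies of $K$. If such a matching gives an original hospital no original edge, then replacing $K$ by $L$ in its gadget yields a dominating matching.

Conversely, suppose that a weakly stable matching of the original instance covers all hospitals. In the one-to-one setting, passing to a dominating matching preserves weak stability and coverage. So we may assume that this matching is not dominated in the original instance. Let $M$ be its extension, and let $N$ be a matching in which every agent is at least as well off as in $M$.

In $N$, each original hospital holds an original edge, and hence does not hold $q_1$. A gadget agent that holds its last edge loses its middle edge, so by (7) it must hold its first gadget edge. This also applies to $h_0$, which can hold only one original edge. Therefore $q_i\in N$ implies $p_i\in N$, and $p_i\in N$ implies $q_{i+2}\in N$.

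These implications form one cycle through $L$. Since $q_1\notin N$, no edge of $L$ lies in $N$. Each $r_i$ must then hold $k_i$. So $N$ differs from $M$ only in the original instance, and no agent is better off. Hence $M$ is Pareto stable. ◻

**Remark.** The obstruction disappears in the master list model of [14]. Order the residents consistently with the master list, and choose a matching $M$ that lexicographically maximizes $(u_{r_1},u_{r_2},\dots,g)$. It is not dominated. Suppose that both ends strongly prefer an edge $e$ at resident $r$, by giving up $x$ and $x'$, respectively. Then $x'$ is $\bot$ or belongs to a later resident. Hence $M-x-x'+e$ is a lexicographically better matching, a contradiction. So $M$ is Pareto stable.

## 7 CONCLUSION

With general preference lists and matroid constraints on both sides, neither strong stability nor Pareto stability can be guaranteed. Supported matchings always exist and can be found in polynomial time, even for integer-valued gross substitutes valuations. They include all strongly stable matchings, and they are weakly stable and exchange-efficient. In ordinal instances, they are also within a factor $3/2$ of the maximum size of a weakly stable matching.

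We make no claim about incentives. Two questions seem natural. Can an exchange-efficient weakly stable allocation be found in polynomial time when edges have multiplicities encoded in binary? Is the problem in Theorem 6.4 complete for $\Sigma_2^p$?
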